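# Estimating the optimal classification error from corrupted soft labels without any hard labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft labels make the Bayes error easy to estimate, but real labelers report probabilities on a distorted scale. Ushio, Ishida and Sugiyama undo an unknown increasing distortion by calibrating against one hard label per instance, drawn from the true posterior. We show that no hard label is needed if the same labeler also rates degraded views of each instance. First, suppose that a fraction $p$ of the instances belongs unambiguously to each class, and that the posterior moves in steps of size $\Delta$ between views. A one-pass method that only compares soft labels then recovers the entire calibration map, and the Bayes error, to within $O((np)^{-1/2}+\Delta/p)$. This rate is minimax optimal, and adding Gaussian noise to the instances makes $\Delta$ arbitrarily small for every data distribution. Second, we allow arbitrary tails of the clean soft labels and determine, up to logarithmic factors, the sample size and step size needed for a given accuracy. Finally, under a coverage condition, two views already give the rate $n^{-1/3}$ up to a logarithm, and this exponent is optimal.

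## 1 Introduction

The Bayes error is the lowest error rate that any classifier can reach on a given distribution. It tells us how much room a benchmark has left, and a reported test error below it is a warning of overfitting or contamination.

Ishida et al. (2023) estimate it from *soft labels*, the posterior probabilities $\eta(x)=\mathbb P(y=1\mid x)$, without using the instances. Humans and language models, however, do not report $\eta(x)$ itself. Ushio et al. (2026a) therefore assume that they report $f(\eta(x))$ for an unknown increasing function $f$. They remove $f$ by isotonic calibration and prove an error bound of order $n^{-1/3}$.

Their remedy requires, for each instance, a hard label drawn from the *true* posterior. Such labels are scarce in exactly the situations that call for a corrupted labeler. They also seem unavoidable. If each instance has a single corrupted soft label, every increasing transformation of these numbers is a possible truth.

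An example in their paper suggests a way out. They attribute the corruption of CIFAR-10H (Peterson et al., 2019) to the annotators having seen downscaled images. Degrading an instance changes its posterior in a lawful way: along views of increasing quality, the posteriors form a martingale. A nonlinear distortion destroys this property, so we may hope to find the true scale by restoring it.

**Contribution of this paper**  We show that this works, and we determine how well.

First, we give an estimator with no hard labels and no tuning parameters (Theorem 1). When unambiguous instances exist and the views are fine enough, it recovers $f^{-1}$ uniformly at the rate $n^{-1/2}$. Calibration against hard labels cannot in general beat $n^{-1/3}$, even at a single point. The result extends to any number of classes.

Second, we characterize the limits of label-free estimation. For every tail profile of $\eta(x)$ near $0$ and $1$, we give upper and lower bounds that match up to logarithmic factors (Theorems 2 and 3). The lower bound shows that Theorem 1 is optimal up to a constant. We also find the optimal exponent for two views under a coverage condition (Theorem 4).

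The price is more queries and a stronger assumption on the labeler. The model of Ushio et al. (2026a) must hold on the degraded views as well, with the same $f$.

## 2 Calibration without hard labels

### 2.1 Preliminaries

**Formulation and notations**  Let $(x,y)$ be an instance and its label $y\in\{0,1\}$. The Bayes error is
$$\mathrm{Err}^*=\mathbb E\min\{\eta(x),1-\eta(x)\}.$$

An instance is shown through *views* $x^{(0)},\dots,x^{(m)}$, computed from $x$ and independent randomness. The first view is blank and the last is $x$. Let $\mathcal F_t$ be generated by the views up to $t$, and put
$$M_t=\mathbb P(y=1\mid\mathcal F_t),\qquad S_t=f(M_t).$$
Then $M$ is a martingale from the base rate $M_0=\theta$ to the clean soft label $M_m=\eta(x)$. The function $f:[0,1]\to\mathbb R$ is continuous, strictly increasing and unknown.

We call the corrupted soft labels $S_t$ *reports*. We observe only the reports $S_{i,t}$ of i.i.d. instances $i=1,\dots,n$. Given an estimate $\hat g$ of $f^{-1}$, we estimate the Bayes error by
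$$\widehat{\mathrm{Err}}(\hat g)=\frac1n\sum_{i=1}^n\min\{\hat g(S_{i,m}),\,1-\hat g(S_{i,m})\}.$$
Write $e(\hat g)=\sup_{u\in[0,1]}|\hat g(f(u))-u|$. The function $\min\{u,1-u\}$ is $1$-Lipschitz, so Hoeffding's inequality gives, with probability at least $1-\delta$,
$$|\widehat{\mathrm{Err}}(\hat g)-\mathrm{Err}^*|\le e(\hat g)+\sqrt{\frac{\log(2/\delta)}{8n}}.\tag{1}$$
Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Step size**  We measure how gradually an instance is revealed by
$$\Delta=\mathbb E\max_{1\le t\le m}|M_t-M_{t-1}|.$$
The experimenter can make this small by adding noise. Let $B$ be a standard Brownian motion in $\mathbb R^d$. For $0<t<m$, define the *Gaussian views*
$$x^{(t)}=x+B_{\tau_t}/\tau_t,\qquad \tau_t=t/\sqrt m.$$
Each of these views is sufficient for $x$ given the earlier ones, so the labeler can rate them one at a time.

**Proposition 1.** *For every distribution on $\mathbb R^d\times\{0,1\}$, the Gaussian views satisfy $\Delta\to0$ as $m\to\infty$.*

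**Unambiguous instances**  An affine image of a martingale is a martingale, so something must fix the two ends of the scale. Define the *tail profile*
$$F(u)=\min\{\mathbb P(\eta(x)\le u),\ \mathbb P(\eta(x)\ge1-u)\},\qquad 0\le u\le\tfrac12.$$
In this section we assume $p:=F(0)>0$. This idealizes well-separated benchmarks, on which most instances leave no doubt. Section 3 treats general $F$.

### 2.2 Proposed method

We maintain a threshold classifier $h$ on the reports. Each instance in turn is labeled by applying $h$ to its final report. That label is then imposed on the whole range of the instance's reports.

1. Set $h_0(s)=\mathbb 1\{s>S_0\}$, where $S_0=f(\theta)$ is the report on the blank view.
2. For $i=1,\dots,n$, set
$$h_i(s)=\begin{cases}h_{i-1}(S_{i,m})&\text{if }\min_tS_{i,t}\le s\le\max_tS_{i,t},\\ h_{i-1}(s)&\text{otherwise.}\end{cases}$$
3. Output $\hat g=\frac1n\sum_{i=1}^nh_i$ and $\widehat{\mathrm{Err}}(\hat g)$.

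Each $h_i$ is again a threshold classifier. The method uses only the lowest, highest and final report of each instance, and only through comparisons.

To see why it works, suppose the paths are continuous. Among the instances whose posterior passes through a level $u$, the mean final posterior is exactly $u$. Exchanging $u$ for the final posterior of such an instance is therefore a fair bet. Repeated fair bets end at $1$ with probability $u$, and at $0$ otherwise. The value $h_i(f(u))$ records the outcome of these bets, placed on instances $i,i-1,\dots,1$. It thus imitates a hard label with posterior $u$, for all $u$ simultaneously.

### 2.3 Main results

The proofs for this section are in Appendix B.

**Theorem 1.** *Suppose $p>0$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\max\Big\{e(\hat g),\ |\widehat{\mathrm{Err}}(\hat g)-\mathrm{Err}^*|\Big\}\le C\sqrt{\frac{\log(2/\delta)}{np}}+\frac\Delta p.$$

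The theorem needs no smoothness of $f$, no density for $\eta(x)$ and no Markov property of $M$. Theorem 3 will show that neither term can be improved.

With hard labels, the Bayes error can also be estimated at the rate $n^{-1/2}$, by the smallest empirical error of a threshold on the reports. The calibration map cannot. When $\eta(x)$ has a bounded density on $(0,1)$, moving the map by $n^{-1/3}$ on an interior interval of comparable length changes the law of $n$ hard labels by only $O(1)$ in Kullback–Leibler divergence. A hard label is informative about one level, whereas a path is informative about every level it crosses.

**Multi-class problems**  Let $\eta_k(x)=\mathbb P(y=k\mid x)$ for $k=1,\dots,K$, so that $\mathrm{Err}^*=\mathbb E[1-\max_k\eta_k(x)]$.

**Corollary 1.** *Suppose the labeler reports $f_k(\mathbb P(y=k\mid\mathcal F_t))$ for each class $k$, with a separate unknown $f_k$. Suppose each class has step size at most $\Delta$ and satisfies $\mathbb P(\eta_k(x)=1)\ge p$. Calibrate each class as above and use the plug-in estimate of $\mathrm{Err}^*$. With probability at least $1-\delta$, its error is at most*
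$$C\sqrt{\frac{\log(2K/\delta)}{np}}+\frac\Delta p.$$

## 3 The limits of label-free estimation

We now allow distributions in which no instance is perfectly unambiguous. The proofs for this section are in Appendix C.

### 3.1 Preliminaries

**Complexity of a tail profile**  The required sample size will be governed by
$$N_F(\varepsilon)=\sup_{\varepsilon\le u\le1/2}\frac{u^2}{\varepsilon^2F(u)}.$$
Informally, the part of the scale at distance $u$ from an end must be measured to relative accuracy $\varepsilon/u$. As few as $nF(u)$ paths may cross it.

**Relays**  Take a level $z$ and $k$ report paths, and play the paths one after another. A marker starts at $z$. It stays still until its position lies in the range that the current path has covered so far. It then moves to the current value of that path and follows the path to its end. We call the marker's trajectory the *relay* from $z$. Like the method of Section 2, it is defined by comparisons alone.

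### 3.2 Proposed method

The inputs are $2n$ instances, a target accuracy $\varepsilon$, and an upper bound $\Delta$ on the step size. The profile $F$ is not needed. With a large absolute constant $C_0$, put
$$L=\log n,\qquad q=C_0\max\{L^4/n,\ L^2\Delta/\varepsilon\}.$$

1. Among the first $n$ instances, let $a_*$ and $b_*$ be the $\lceil nq/2\rceil$-th smallest and largest final reports.
2. For each $k\le n$, form $\lfloor n/k\rfloor$ disjoint groups of $k$ paths from the other $n$ instances. For levels $a<z<b$, let $\hat\alpha_k$ be the fraction of groups whose relay from $z$ first leaves $(a,b)$ upward. Let $\hat\beta_k$ be the fraction whose relay first leaves it downward. A relay may do neither.
3. Set $r_k=2\sqrt{L/\lfloor n/k\rfloor}$ and $s_k=4k\Delta+6/n$. Output any nondecreasing $\hat g:\mathbb R\to[0,1]$ with $\hat g(a_*)=0$ and $\hat g(b_*)=1$ such that, for all $k$ and all $a_*\le a<z<b\le b_*$,
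$$\begin{aligned}(\hat\alpha_k-r_k)\,(\hat g(b)-\hat g(a))&\le\hat g(z)-\hat g(a)+s_k,\\(\hat\beta_k-r_k)\,(\hat g(b)-\hat g(a))&\le\hat g(b)-\hat g(z)+s_k.\end{aligned}\tag{2}$$

These linear constraints say that $\hat g$ obeys the gambler's ruin formula in every window.

### 3.3 Theoretical guarantee and lower bound

**Theorem 2.** *Let $n\ge3$ and $\varepsilon\in(0,1/4]$. Suppose*
$$n\ge C_0L^4N_F(\varepsilon)\qquad\text{and}\qquad\Delta\le\frac{\varepsilon F(\varepsilon)}{C_0L^2}.$$
*With probability at least $1-1/n$, step 3 has a solution, and every solution satisfies $e(\hat g)\le4\varepsilon$ and $|\widehat{\mathrm{Err}}(\hat g)-\mathrm{Err}^*|\le5\varepsilon$.*

Together with Proposition 1, this has a simple consequence. Any accuracy can be reached without hard labels, for every distribution in which the support of $\eta(x)$ contains $0$ and $1$.

Both conditions are necessary, apart from logarithms and constants. Below, a *model* consists of a data distribution, a finite sequence of views and a function $f$.

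**Theorem 3.** *Let $F_0:[0,1/2]\to[0,1/5]$ be nondecreasing, $\Delta>0$ and $\varepsilon\in(0,1/4]$. Suppose*
$$n<N_{F_0}(\varepsilon)/2\qquad\text{or}\qquad\Delta\ge10\,\varepsilon F_0(\varepsilon).$$
*For every estimator based on $n$ report paths, there is a model with $F\ge F_0$ and step size at most $\Delta$ in which the estimator misses $\mathrm{Err}^*$ by more than $\varepsilon/70$ with probability at least $1/3$.*

**Example 1 (Unambiguous instances).** For $F_0\equiv p\le1/5$, we have $N_{F_0}(\varepsilon)=1/(4\varepsilon^2p)$. By Theorems 1 and 3, the minimax error is, up to absolute constants,
$$\min\Big\{1,\ \frac1{\sqrt{np}}+\frac\Delta p\Big\}.$$

**Example 2 (Polynomial tails).** For $F_0(u)=u^\gamma/5$ with $\gamma>0$, the minimax error is, up to logarithmic factors,
$$n^{-1/2}+n^{-1/\gamma}+\Delta^{1/(1+\gamma)}.$$
The exponent $1/2$ thus survives without any unambiguous instance exactly when $\gamma\le2$.

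The method also tolerates a labeler whose order is only approximately correct. Here $\mathcal F_t$ may include the labeler's own independent randomness for $t\ge1$.

**Corollary 2.** *Suppose the reports are $f(\tilde M_t)$, where $\tilde M_t\in[0,1]$ is $\mathcal F_t$-measurable and $\mathbb E\max_t|\tilde M_t-M_t|\le\sigma$. Then Theorem 2 holds with $\Delta+3\sigma$ in place of $\Delta$, with $F$ computed from $\tilde M_m$, and with $5\varepsilon+\sigma$ in place of $5\varepsilon$.*

### 3.4 Estimation from two views

A small step size may require many views. Two views suffice if the coarse posteriors are spread out. Suppose we observe only $f(U)$ and $f(V)$, where $U$ is the posterior given one degraded view and $V=\eta(x)$.

Sort the instances by their coarse reports, and split them into $B=\lceil(n/\log n)^{1/3}\rceil$ consecutive bins whose sizes differ by at most one. Assign each level $s$ to the first bin whose largest coarse report is at least $s$, or to the last bin if there is none. Set $\hat g=0$ at and below the smallest final report, and $\hat g=1$ at and above the largest. At every other level, require that $\hat g(s)$ equal the average of $\hat g$ over the final reports in the bin of $s$.

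**Theorem 4.** *Let $c,p>0$. Suppose $\mathbb P(U\in I)\ge c|I|$ for every interval $I\subset[0,1]$, and $\mathbb P(V\in\{0,1\}\mid U)\ge p$ almost surely. For $n\ge n_0(c,p)$, with probability at least $1-1/n$, these equations have a unique solution, and*
$$\max\Big\{e(\hat g),\ |\widehat{\mathrm{Err}}(\hat g)-\mathrm{Err}^*|\Big\}\le\frac C{cp}\Big(\frac{\log n}n\Big)^{1/3}.$$
*For $c\le1/2$ and $p\le3/4$, every estimator of $\mathrm{Err}^*$ has error at least $n^{-1/3}/C$ with probability at least $1/3$ in some such model.*

Up to a logarithm, one extra report per instance thus gives the rate that Ushio et al. (2026a) proved with one hard label per instance.

## 4 Conclusion and discussion

The order of a labeler's reports across nested views determines the true probabilities, provided that the views are fine enough and nearly unambiguous instances exist. We obtained the minimax error up to constants when such instances have positive mass, and up to logarithms for every tail profile.

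Several limitations remain. The number of Gaussian views needed for a given $\Delta$ depends on the distribution. The lower bound ranges over all ways of forming views, so a particular way may allow better rates. Theorem 2 is a statistical guarantee, and we have not studied its computational cost. No label-free method can detect a labeler who is coherent about the wrong posterior. Finally, we report no experiments. How nearly real labelers keep one scale across views is the main empirical question that these results raise.

## A Related work

**Bayes error from soft labels**  Ishida et al. (2023) introduced the soft-label estimator, and Jeong et al. (2023) extended it to several classes. Ushio et al. (2026a) introduced the unknown increasing corruption used here, and Ushio et al. (2026b) study the balanced error rate and the AUC. Khandale (2026) computes the effect of temperature scaling on the plug-in estimate.

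**Calibration without labels**  Kong et al. (2026) improve a model using a better calibrated reference model. Wadekar and Soloff (2026) work in the setting of multiple testing. Kato (2026) derives lower bounds on calibration error from logical incoherence. In signal processing, Yang et al. (2020) remove unknown nonlinearities through a sum-to-one constraint. The martingale property has been used to examine and correct forecasts on their stated scale (Aldous, 2013; Augenblick and Rabin, 2021; Foster and Stine, 2021). We know of no earlier rates for recovering an unknown scale, or the Bayes error, from the order of such forecasts. Our use of unambiguous instances parallels the identifiability conditions for label noise (Scott et al., 2013).

**Techniques**  Our probabilistic tools are classical.

- The fair-bet identity is the equality behind Doob's maximal inequality; see Rogers (1993). The function $f^{-1}$ plays the role of the scale function of a diffusion.
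- The relation between our thresholds and the absorbed chain of bets is Siegmund's (1976) duality.
- The stationary construction in Appendix B.2 is coupling from the past (Propp and Wilson, 1996).
- The Gaussian views form the observation process of stochastic localization (El Alaoui and Montanari, 2022).
- The two-view estimator is a self-consistency equation in the manner of Efron (1967) and Sutton (1988).

## B Supplementary for Section 2

All our methods commute with continuous increasing changes of scale. In proving upper bounds, we therefore take $f$ to be the identity. For path $i$, write $V_i=M_{i,m}$ and $J_i=\max_t|M_{i,t}-M_{i,t-1}|$. Define
$$\Phi_{i,t}(u)=\begin{cases}M_{i,t}&\text{if }\min_{s\le t}M_{i,s}\le u\le\max_{s\le t}M_{i,s},\\u&\text{otherwise,}\end{cases}\qquad\Phi_i=\Phi_{i,m}.$$
These maps are nondecreasing. They almost surely fix $0$ and $1$, because a $[0,1]$-valued martingale stays at an endpoint once it gets there. The classifiers of Section 2.2 are
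$$h_i=h_0\circ\Phi_1\circ\dots\circ\Phi_i.$$

### B.1 Absorption and coalescence

Assume $p>0$, so that $p\le1/2$ and $0<\theta<1$. Consider the Markov chain $Z_k(u)=\Phi_k\circ\dots\circ\Phi_1(u)$. Let $\pi(u)$ be the probability that it is absorbed at $1$.

**Lemma 1.** *For all $u$ and $k$, we have $\mathbb P(0<Z_k(u)<1)\le(1-p)^k$. Moreover, $|\pi(u)-u|\le\Delta/p$.*

*Proof.* A path ending at $0$ covers $[0,\theta]$, and its map sends this interval to $0$. A path ending at $1$ sends $[\theta,1]$ to $1$. From any state, the chain is therefore absorbed in one step with probability at least $p$.

Fix $v$, and let $\tau$ be the first time that the range of path $1$ contains $v$. On $\{\tau\le m\}$, either $\tau=0$ and $M_{1,0}=v$, or $v$ lies between $M_{1,\tau-1}$ and $M_{1,\tau}$. In both cases $|M_{1,\tau}-v|\le J_1$. Optional stopping gives
$$|\mathbb E\Phi_1(v)-v|=\big|\mathbb E[(V_1-v)\mathbb 1\{\tau\le m\}]\big|=\big|\mathbb E[(M_{1,\tau}-v)\mathbb 1\{\tau\le m\}]\big|\le\Delta.$$
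The drift vanishes at $0$ and $1$. Hence $|\mathbb EZ_{k+1}(u)-\mathbb EZ_k(u)|\le\Delta(1-p)^k$. Summing over $k$ proves the second claim. ∎

Call a composition of the maps $\Phi_i$ *resolved* if it takes only the values $0$ and $1$. A resolved composition is unchanged when composed on the left with $h_0$ or with further maps $\Phi_i$. Let $q_k$ be the probability that $\Phi_1\circ\dots\circ\Phi_k$ is not resolved.

**Lemma 2.** *We have $q_k\le2e^{-kp/2}$ and $\sum_{k\ge0}q_k\le2/p$.*

*Proof.* Let $I_k$ be the set of points that $\Phi_1\circ\dots\circ\Phi_k$ maps into $(0,1)$. It is a subinterval of $(0,1)$, and $I_{k+1}=\Phi_{k+1}^{-1}(I_k)$. Reversing the order of the i.i.d. maps and applying Lemma 1 gives $\mathbb P(\theta\in I_k)\le(1-p)^k$.

Suppose $I_k$ is nonempty and does not contain $\theta$. If $I_k\subset(0,\theta)$ and $V_{k+1}=0$, the image of $\Phi_{k+1}$ avoids $(0,\theta]$, so $I_{k+1}$ is empty. The case $I_k\subset(\theta,1)$ is symmetric. Thus
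$$q_{k+1}\le q_k-p\big(q_k-(1-p)^k\big).$$
By induction, $q_k\le(1-p)^k+kp(1-p)^{k-1}$. These bounds sum to $2/p$. Each is at most $(1+2kp)e^{-kp}\le2e^{-kp/2}$. ∎

### B.2 Proof of Theorem 1

We may assume $np\ge1$, since otherwise the bound is trivial. By Lemma 1 and (1), it suffices to control $W=\|\hat g-\pi\|_\infty$. Put $\ell=\lceil1/p\rceil\le2/p$.

**Expectation.** Extend the i.i.d. sequence of paths to all integers $i$, and define
$$H_i^{(j)}=h_0\circ\Phi_{i-j\ell+1}\circ\dots\circ\Phi_i,\qquad D_i^{(j)}=H_i^{(j+1)}-H_i^{(j)},$$
with $H_i^{(0)}=h_0$. Then $\mathbb P(D_i^{(j)}\not\equiv0)\le q_{j\ell}$. Therefore $H_i=\lim_jH_i^{(j)}$ exists almost surely. It satisfies $\mathbb EH_i(u)=\pi(u)$ and $\mathbb P(h_i\not\equiv H_i)\le q_i$.

Fix $j$. The functions $D_i^{(j)}$ are i.i.d. as $i$ runs through a residue class modulo $(j+1)\ell$. Consider a class with $N$ members in $\{1,\dots,n\}$. With independent random signs $\xi_i$, symmetrization gives
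$$\mathbb E\Big\|\sum_i\big(D_i^{(j)}-\mathbb ED_i^{(j)}\big)\Big\|_\infty\le2\,\mathbb E\Big\|\sum_i\xi_iD_i^{(j)}\Big\|_\infty.$$

Condition on the paths and keep only the $N'$ nonzero terms. Each is a difference of two threshold functions. As its argument varies, a signed sum of $N'$ threshold functions runs through partial sums of the signs in one fixed order. By Doob's inequality, its expected supremum norm is at most $2\sqrt{N'}$. The last display is thus at most $8\,\mathbb E\sqrt{N'}\le8\sqrt{Nq_{j\ell}}$.

Sum over the residue classes by the Cauchy–Schwarz inequality, and then over $j$. Lemma 2 yields
$$\mathbb EW\le\frac1n\sum_{i=1}^nq_i+8\sum_{j\ge0}\sqrt{\frac{(j+1)\ell\,q_{j\ell}}n}\le\frac C{\sqrt{np}}.$$

**Concentration.** Divide the instances into $\lceil n/\ell\rceil\le2np$ consecutive blocks of length at most $\ell$. Replace the paths in one block, which ends at index $b$. The classifiers before the block are unchanged. For $i>b$, the classifier $h_i$ is unchanged whenever $\Phi_{b+1}\circ\dots\circ\Phi_i$ is resolved.

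Averaging over the later paths, the conditional expectation of $W$ changes by at most $(\ell+2/p)/n\le4/(np)$. The Azuma–Hoeffding inequality for the Doob martingale over blocks gives
$$\mathbb P(W>\mathbb EW+t)\le\exp(-npt^2/16).$$
Together with $e(\hat g)\le W+\Delta/p$ and (1), this proves the theorem. ∎

### B.3 Proofs for other results

*Proof of Proposition 1.* Let $X_\tau=\tau x+B_\tau$. For $\tau>0$, the posterior given $(X_s)_{s\le\tau}$ is
$$M(\tau)=\frac{\int\eta(x')\,e^{\langle x',X_\tau\rangle-\tau\|x'\|^2/2}\,d\mathbb P(x')}{\int e^{\langle x',X_\tau\rangle-\tau\|x'\|^2/2}\,d\mathbb P(x')}.$$
The exponentials are at most $e^{\|X_\tau\|^2/(2\tau)}$. By dominated convergence, $M$ is continuous on $(0,\infty)$. Since $X_\tau/\tau\to x$, martingale convergence gives $M(\tau)\to\eta(x)$ almost surely as $\tau\to\infty$.

As $\tau\downarrow0$, backward martingale convergence gives an almost sure limit. This limit is $\theta$. Indeed, with $\varphi$ the standard Gaussian density,
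$$\mathbb E|M(\tau)-\theta|=\int\Big|\mathbb E\big[(\eta(x)-\theta)\big(\varphi(w-\sqrt\tau x)-\varphi(w)\big)\big]\Big|\,dw\le\mathbb E\|\varphi(\cdot-\sqrt\tau x)-\varphi\|_1\to0.$$
So $M$ is almost surely continuous on $[0,\infty]$. Its largest increment along $0,\tau_1,\dots,\tau_{m-1},\infty$ tends to zero, and bounded convergence finishes the proof. ∎

*Proof of Corollary 1.* An instance that is certainly in another class has $\eta_k=0$, so $\mathbb P(\eta_k(x)=0)\ge p$. Apply Theorem 1 to each class with failure probability $\delta/(2K)$. The maximum of the coordinates is $1$-Lipschitz in the supremum norm. Hoeffding's inequality for the average of $1-\max_k\eta_k(x_i)$ completes the proof. ∎

## C Supplementary for Section 3

### C.1 Gambler's ruin for relays

Again let $f$ be the identity. For $a<z<b$, let $\alpha_k$ and $\beta_k$ be the probabilities that a relay of $k$ paths from $z$ first leaves $(a,b)$ upward and downward, respectively.

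**Lemma 3.** *With $\lambda=\min\{\mathbb P(\eta(x)\le a),\mathbb P(\eta(x)\ge b)\}$,*
$$(b-a)\alpha_k\le z-a+2k\Delta,\qquad(b-a)\beta_k\le b-z+2k\Delta,\qquad1-\alpha_k-\beta_k\le e^{-k\lambda}.$$

*Proof.* Stop the relay when it leaves $(a,b)$ or when the paths run out, and call its position $Z^*$. During path $i$, the stopped relay makes at most one move to join the path. This move has size at most $J_i$, as in Lemma 1. The relay then copies the increments of the path up to a stopping time. Given the earlier paths, the sum of the copied increments has mean zero. Hence $|\mathbb EZ^*-z|\le k\Delta$.

No move exceeds $\sum_iJ_i$, so $Z^*\ge a-\sum_iJ_i$. On an upward exit, $Z^*\ge b$. Therefore
$$z+k\Delta\ge\mathbb EZ^*\ge\alpha_kb+(1-\alpha_k)a-k\Delta.$$
This is the first inequality, and the second is symmetric.

Finally, suppose the marker is at $v\in(a,b)$ when a path begins. If $v\le\theta$, any path ending at or below $a$ picks it up and takes it out of $(a,b)$. If $v\ge\theta$, so does any path ending at or above $b$. Each path thus causes an exit with conditional probability at least $\lambda$. ∎

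### C.2 Proof of Theorem 2

We have $N_F(\varepsilon)\ge\max\{1/F(\varepsilon),1/(4\varepsilon^2)\}$. The hypotheses therefore give $q\le F(\varepsilon)$ and $n\ge C_0L^4/(4\varepsilon^2)$. Constants $C$ below do not depend on $C_0$.

**The endpoints.** By Chernoff bounds, with probability at least $1-4e^{-nq/12}$,
$$a_*\le\varepsilon,\qquad b_*\ge1-\varepsilon,\qquad\mathbb P(\eta(x)\le a_*)\ge q/4,\qquad\mathbb P(\eta(x)\ge b_*)\ge q/4.\tag{3}$$
For the first claim, count the final values in $[0,\varepsilon]$. For the third, count those strictly below the lower $q/4$-quantile of $\eta(x)$. The other two are symmetric. Condition on a first half of the sample satisfying (3), and put $w=b_*-a_*\ge1/2$.

**Existence of a solution.** By Hoeffding's inequality, each of $\hat\alpha_k,\hat\beta_k$ at a fixed triple is within $r_k$ of its mean, except with probability $2n^{-8}$. Assume this for all $k$ and all triples in the grid $\{0,1/n,\dots,1\}$.

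For a general triple, round $a$ and $b$ down to grid points $a',b'$, and round $z$ up to $z'$. The whole relay is nondecreasing in its starting point, because the maps $\Phi_{i,t}$ are. If $z'<b'$, it follows that $\hat\alpha_k(a,z,b)\le\hat\alpha_k(a',z',b')$. Lemma 3 then gives
$$(\hat\alpha_k(a,z,b)-r_k)(b-a)\le z-a+2k\Delta+3/n.$$
If $z'\ge b'$, then $b-z\le2/n$ and the same inequality is trivial. The argument for $\hat\beta_k$ is symmetric.

Dividing by $w$ shows that $g_0(u)=(u-a_*)/w$, clipped to $[0,1]$, satisfies (2). By (3), $|g_0(u)-u|\le\varepsilon$ on $[0,1]$.

**A family of windows.** Use the coordinate $v=(u-a_*)/w\in[0,1]$. Choose the integer $R$ with $\varepsilon\le2^{-R}<2\varepsilon$, and take the nodes
$$0,\ 2^{-R},\ 2^{-R+1},\ \dots,\ \tfrac14,\ \tfrac12,\ \tfrac34,\ \dots,\ 1-2^{-R},\ 1.$$
For each interior node $v_j$, let $d_j=\min\{v_j,1-v_j\}$. Its *window* is the interval between its two neighbors. The window has length between $d_j$ and $2d_j$, and both gaps next to $v_j$ are at least $d_j/2$. There are fewer than $2R\le CL$ windows, and $\sum_j1/d_j\le4/\varepsilon$.

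In each window, we use as starting points the multiples of $2^{-R}$ in its interior. This gives at most $2/\varepsilon\le n$ triples, all fixed by the first half of the sample. Assume the Hoeffding bounds for these triples too.

Let $\lambda_j$ be the quantity $\lambda$ of Lemma 3 for window $j$. By (3), $\lambda_j\ge q/4$. If $d_j\ge4\varepsilon$, the window is at distance at least $d_j/4$ from $0$ and $1$ on the original scale. In that case
$$\lambda_j\ge F(d_j/4)\ge\frac{d_j^2}{16\varepsilon^2N_F(\varepsilon)}.$$
Using $\lambda_j\ge q/4$ when $d_j<4\varepsilon$, we obtain for every $j$
$$\lambda_j\ge\frac{C_0L^4d_j^2}{64\,n\varepsilon^2},\qquad\lambda_j\ge\frac{C_0L^2\Delta}{4\varepsilon}.$$
Take $k=\lceil L/\lambda_j\rceil$, which is at most $n$. With $\kappa=\varepsilon/(\sqrt{C_0}L)$, these bounds give
$$r_k\le C\kappa/d_j,\qquad s_k\le C\kappa,\qquad e^{-k\lambda_j}\le1/n.$$

**Every solution is nearly affine in each window.** For one of our triples, put $\rho=(z-a)/(b-a)$. Lemma 3 gives
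$$\alpha_k\ge1-\beta_k-\frac1n\ge\rho-\frac{2k\Delta}{b-a}-\frac1n.$$
Since $b-a\ge d_j/2$, it follows that $\hat\alpha_k-r_k\ge\rho-C\kappa/d_j$. Likewise, $\hat\beta_k-r_k\ge1-\rho-C\kappa/d_j$. Every solution of (2) thus satisfies
$$\big|\hat g(z)-(1-\rho)\hat g(a)-\rho\,\hat g(b)\big|\le\frac{C\kappa}{d_j}\big(\hat g(b)-\hat g(a)\big)+C\kappa.$$

Define $D(v)=\hat g(a_*+wv)-v$ and $E=\sup_{[0,1]}|D|$. Then $\hat g(b)-\hat g(a)\le2d_j+2E$. At the starting points in window $j$, the function $D$ therefore differs from its chord by at most
$$e_j=C\kappa(1+E/d_j).$$

**Combining the windows.** Let $\bar D$ interpolate $D$ linearly between the nodes. It vanishes at $0$ and $1$. Its slope drops at $v_j$ by an amount $c_j$ with $|c_j|\le4e_j/d_j$. Consequently,
$$\bar D(v)=\sum_jc_j\big(\min\{v,v_j\}-vv_j\big),\qquad|\bar D(v)|\le\sum_j|c_j|d_j\le4\sum_je_j.$$
Hence $|D|\le5\sum_je_j$ at all multiples of $2^{-R}$. Monotonicity of $\hat g$ extends this to $[0,1]$ at an extra cost of $2^{-R}$. We conclude that
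$$E\le2\varepsilon+C\kappa\Big(L+\frac E\varepsilon\Big)\le2\varepsilon+\frac C{\sqrt{C_0}}(\varepsilon+E).$$

For large $C_0$ this gives $E\le3\varepsilon$, and so $e(\hat g)\le4\varepsilon$. Inequality (1) with $\delta=n^{-2}$ gives the bound on the Bayes error. The failure probabilities add up to at most $4e^{-nq/12}+Cn^{-4}+n^{-2}\le1/n$. ∎

*Proof of Corollary 2.* The preceding proof used the martingale property only through Lemma 3. The process $\tilde M$ has a constant starting point and step size at most $\Delta+2\sigma$. Its increment between two stopping times has mean at most $2\sigma$ in absolute value. The proof of Lemma 3 therefore goes through with $2k(\Delta+2\sigma)+2k\sigma=2k(\Delta+3\sigma)$ in place of $2k\Delta$. Finally, $\mathbb E\min\{\tilde M_m,1-\tilde M_m\}$ is within $\sigma$ of $\mathrm{Err}^*$. ∎

### C.3 Proof of Theorem 3

Every finite $[0,1]$-valued martingale with a constant start arises from a model. Let $x$ be its path, let view $t$ be the first $t$ steps, and draw $y$ from $\mathrm{Bernoulli}(M_m)$.

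For each condition we construct two martingales that stop after an almost surely finite time, at a value $V$. Each nontrivial tail requirement will hold with room to spare. Truncation at a large deterministic $m$ therefore preserves these requirements. It changes the Bayes errors arbitrarily little and cannot increase the divergence between the report laws.

**Too few instances.** Suppose $n<N_{F_0}(\varepsilon)/2$. Choose $u_0\in[\varepsilon,1/2]$ with $n\varepsilon^2F_0(u_0)/u_0^2\le1/2$. Let $u$ be the largest power of two not exceeding $\min\{u_0,1/4\}$, so that $u\ge u_0/2$. Put $\lambda=\varepsilon/16\le u/8$ and
$$g(z)=z-\lambda\big[(1-z)-(1-z/u)_+^2\big].$$
This function fixes $0$ and $1$ and is affine on $[u,1]$. It satisfies $3/4\le g'\le5/4$ and $0\le g''\le2\lambda/u^2$.

Take a power of two $s\le\min\{u,\Delta/2\}$. The reports follow a nearest-neighbor walk on $s\mathbb Z$ from $1/2$ until it hits $u$ or $1$. At $1$ it stops. At $u$ it stops with probability $1-5F_0(u)$, and otherwise continues until it hits $0$ or $2u$.

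In the first model, the walk is symmetric and $f$ is the identity. In the second, $f=g^{-1}$, and the walk moves up from $z$ with probability
$$\frac{g(z)-g(z-s)}{g(z+s)-g(z-s)}.$$
In both models the posterior is a martingale with steps at most $\Delta$.

The walk hits $u$ before $1$ with probability $1/(2(1-u))\in[1/2,2/3]$ in both models. By convexity of $g$, a continuation ends at $0$ with probability at least $1/2$ in both. Hence
$$\mathbb P(V=0)\ge\tfrac54F_0(u),\qquad\mathbb P(V\le u)\ge\tfrac14,\qquad\mathbb P(V=1)\ge\tfrac13,$$
which implies $F\ge F_0$. Every final value other than $1$ is at most $1/2$. By optional stopping, the two Bayes errors differ by
$$\frac{u-g(u)}{2(1-u)}=\frac\lambda2=\frac\varepsilon{32}.$$

The transition probabilities differ only during a continuation, and then by at most $\lambda s/u^2\le1/8$. Each such step contributes at most $4\lambda^2s^2/u^4$ to the Kullback–Leibler divergence from the first model to the second. In the first model, a continuation lasts $(u/s)^2$ steps on average. For $n$ paths, the divergence is at most
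$$\frac{20\,nF_0(u)\lambda^2}{u^2}\le\frac{n\varepsilon^2F_0(u_0)}{3u_0^2}\le\frac16.$$
By Pinsker's inequality, the total variation distance is below $0.29$.

**Steps that are too large.** Suppose $\Delta\ge10\varepsilon F_0(\varepsilon)$. Put $u=\varepsilon/2$ and $\omega=\min\{u,\Delta/4\}$. Choose two finite grids with gaps at most $\Delta/2$:

- The upper grid lies in $[u,1]$, contains $u$, $1/2$ and $1$, and has no point in $(u,u+\omega]$.
- The lower grid lies in $[0,u+\omega]$ and contains $0$, $u$ and $u+\omega$.

Let $M$ be the nearest-neighbor martingale on the upper grid, run from $1/2$ until it hits $u$ or $1$. From $u$, let it continue as the nearest-neighbor martingale on the lower grid until it hits $0$ or $u+\omega$. Define
$$g(z)=\frac z2\ \text{ on the lower grid},\qquad g(z)=1-(1-z)\frac{1-u/2}{1-u}\ \text{ on the upper grid}.$$
The two definitions agree at $u$, and $g$ is strictly increasing on the union of the grids. Extend it to $[0,1]$ by linear interpolation.

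Since $g$ is affine on each grid with slope at most $2$, the process $g(M)$ is also a martingale with steps at most $\Delta$. The model with posterior $M$ and $f$ the identity has the same report law as the model with posterior $g(M)$ and $f=g^{-1}$. In both,
$$\mathbb P(V=0)\ge\frac\omega{4u}=\min\Big\{\frac14,\frac\Delta{8\varepsilon}\Big\}>F_0(\varepsilon),\qquad\mathbb P(V\le\varepsilon)\ge\frac12,\qquad\mathbb P(V=1)\ge\frac13.$$
Thus $F\ge F_0$. The Bayes errors differ by $(u/2)/(2(1-u))\ge\varepsilon/8$.

**Conclusion.** In either case, truncation leaves two admissible models whose Bayes errors differ by more than $\varepsilon/35$. Their sample laws are within $0.29$ in total variation. By Le Cam's two-point argument, any estimator errs by more than $\varepsilon/70$ in one of them with probability at least $(1-0.29)/2>1/3$. ∎

### C.4 Proof of Theorem 4

**Upper bound.** Take $f$ to be the identity. For $n\ge n_0(c,p)$, the following events hold together with probability at least $1-1/(2n)$.

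1. Each cell of the partition of $[0,1]$ into $\lfloor cB/4\rfloor$ equal intervals contains more than $2n/B$ of the $U_i$.
2. In every bin, the average of $V_i-U_i$ is at most $C/B$ in absolute value, and a fraction at least $p/2$ of the $V_i$ lies in $\{0,1\}$.
3. Both $0$ and $1$ occur among the $V_i$.

The first follows from a Chernoff bound. The second follows from Hoeffding's inequality given the $U_i$, since $\mathbb E[V\mid U]=U$ and $\sqrt{B\log n/n}\le C/B$. For the third, $U\le p/2$ implies $\mathbb P(V=1\mid U)\le p/2$, and hence $\mathbb P(V=0\mid U)\ge p/2$. Thus $\mathbb P(V=0)\ge cp^2/4$, and similarly for $V=1$.

Let $u$ be a level and $U_i$ a member of its bin. All coarse values strictly between them belong to that bin, which has at most $2n/B$ members. By the first event, $|u-U_i|\le C/(cB)$. By the second, the average of the $V_i$ in the bin is within $C/(cB)$ of $u$.

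The values $\hat g(0)=0$ and $\hat g(1)=1$ are fixed and correct. The defining equations are therefore a contraction in the supremum norm with factor $1-p/2$, so they have a unique solution. It satisfies
$$e(\hat g)\le\frac C{cB}+\Big(1-\frac p2\Big)e(\hat g).$$
Rearranging and applying (1) proves the upper bound.

**Lower bound.** Let the coarse report $s$ be uniform on $[0,1]$. Put $v=1/4$ and $w(s)=s(1-s)$. For $0<\lambda\le1/32$, define
$$\psi_\lambda(s)=(1-w(v))\big(\lambda-|s-v|/4\big)_+,\qquad g_\lambda(s)=s+\lambda w(s)+\psi_\lambda(s),$$
and use the same formulas for $\lambda=0$. Each $g_\lambda$ fixes $0$ and $1$, has slope in $[1/2,2]$, and satisfies $g_\lambda(v)=v+\lambda$.

Given $s$, let the final report be $v$ with probability $w(s)$, be $1$ with probability $s-vw(s)+\psi_\lambda(s)$, and be $0$ otherwise. With $f=g_\lambda^{-1}$, we have $\mathbb E[V\mid U]=U$. The assumptions hold with $c=1/2$ and $p=3/4$, and the Bayes error is $(v+\lambda)/6$.

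The conditional laws for $\lambda$ and for $0$ differ only when $|s-v|<4\lambda$. There they differ by at most $\lambda$, and all three probabilities are bounded away from zero. The divergence for $n$ instances is thus at most $Cn\lambda^3$. Taking $\lambda$ to be a small multiple of $n^{-1/3}$ and applying Le Cam's argument completes the proof. ∎
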